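# HOW SHORT CAN A CALIBRATION RANKING BE? A LOGARITHMIC THRESHOLD FOR TOP-k SELECTION WITH FDR CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing the $k$ best of $m$ candidates with false discovery rate (FDR) control requires calibration data, and these often arrive as rankings of lists much shorter than the test pool. The crBH method bridges the two scales by projecting each calibration rank, and it needs a list whose length is of order $M=m/k$. We determine how short the lists can be when many are available. Length of order $\log M$ suffices. With lists stratified by score, our procedure controls the FDR in finite samples and comes within any fixed $\varepsilon$ of the power of an oracle prefix rule. It does so for every population and every $k\ge1$, using $O(M)$ ranked items in total. Both orders are optimal: at length $o(\log M)$ the budget must rise to at least $M^{2-o(1)}$. Below length $c\log M/(\log\log M)^4$, no amount of data suffices, even for an almost perfect ranking model. For randomly composed lists of length $n$ with $\log M\lesssim n\ll M$, the number of lists needed is $\exp((\log(M/n))^{2+o(1)})$. Itemwise rank projection needs length $\Omega(\sqrt M)$, even when its expectations are known exactly.

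## 1 INTRODUCTION

Screening, retrieval and best-of-$m$ generation all search a very large pool for a few outstanding candidates. The evidence for trusting a scoring model is usually gathered at a much smaller scale. An annotator orders a handful of responses, or an assay gives readings that are comparable only within one plate.

Anonymous (2027) formulated top-$k$ selection with FDR control from calibration ranks, and identified the mismatch between calibration and test rank scales as the central obstacle. Their method, crBH, converts each rank in one list of length $n$ into a probability of missing the test top-$k$. Their power analysis takes $n,m\to\infty$ with $k/m$ tending to a positive constant. When $n\ll m/k$, even the winner of the list is unlikely to be of top-$k$ quality. Their step-up condition (8) then forces any nonempty output to be much larger than $k$, and hence mostly false. This leaves a basic question: **how large a mismatch of rank scales can any method bridge?**

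We study this question with any number of lists, and find that the mismatch can be exponential. Instead of weighting single items, we compare an order statistic of several high-scoring items with ordinary items from the same list. Our contributions are as follows, with $M=m/k$.

- We construct a distribution-free procedure with finite-sample FDR control and a uniform power guarantee. It covers fixed $k$, including $k=1$.
- We prove that $\Theta(\log M)$ is the threshold length at which short lists attain the optimal budget of $\Theta(M)$ ranked items.
- We construct two populations with exactly the same law of rankings up to length $(\log M)^{1-o(1)}$. The model's top-$k$ is almost always right in one and almost always wrong in the other.
- We show that random lists have a quasi-polynomial cost, and that itemwise projection stops at length $\sqrt M$.

| Calibration data | List length $n$ | Number of lists needed |
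|---|---|---|
| Designed lists | $n\ge K\log M$ | $\Theta(\lceil M/n\rceil)$ |
| Designed lists | $n=o(\log M)$ | at least $M^{2-o(1)}$ |
| Designed or random lists | $n\le c\log M/(\log\log M)^4$ | no number suffices |
| Random lists | $K\log M\le n=o(M)$ | $\exp((\log(M/n))^{2+o(1)})$ |

## 2 RELATED WORK

**Conformal selection.** Jin & Candès (2023) control the FDR for fixed outcome thresholds. Mary & Roquain (2022) and Choi (2026) show how a small labelled sample limits the power of conformal BH rules. The closest work is Anonymous (2027), which gives asymptotic FDR and power for crBH and a conservative finite-sample certificate. That paper calibrates on one list, as do the conformal ranking methods of Fermanian et al. (2025) and Liao et al. (2026). Our test-then-select structure follows Angelopoulos et al. (2025). Our oracle is allowed to randomize because Nie & Wu (2023) show that randomization can increase power under an FDR constraint.

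**Extrapolation across rank scales.** Zheng et al. (2018) express accuracy among many competitors as a moment of a latent quantile. Krichene & Rendle (2020) show that ranks in small samples can misrepresent full-scale metrics. Both use the rank of one item per list. The square-root barrier for such information is an instance of a classical phenomenon in polynomial approximation (Newman & Rivlin, 1976). We pass it by using joint ranks. The use of order statistics as distribution-free quantile bounds goes back to Wilks (1941), and Lemma 2 is a quantitative form of concordance monotonicity (Tchen, 1980).

**Subsequences and signatures.** The signature of a monotone path describes the letters seen at random ordered times (Chang et al., 2017). Positive words satisfy nontrivial identities in nilpotent groups (Neumann & Taylor, 1963), and Dudík & Schulman (2003) construct short distinct words with equal subsequence counts. We use their theorem as a tool. The new difficulty is that almost all high-scoring items must stay in one prescribed block.

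## 3 PROBLEM SETUP

Let $P$ be the law of a feature–outcome pair $(X,Y)$, and let $S$ be a fixed scoring model. Ties are broken by independent uniform labels, which we absorb into $X$ and $Y$. Let $U$ and $W$ be the population upper-tail quantiles of $S(X)$ and $Y$. Both are uniform on $[0,1]$, and smaller is better. Their copula $C(u,w)=\mathbb P(U\le u,W\le w)$ is nondecreasing and 1-Lipschitz in each argument.

**Assumption 1 (Common population).** The test pool consists of $m$ iid draws from $P$, of which only the features are seen. Independently, we observe $L$ calibration lists of $n$ items each. Given a list's features and all earlier data, its outcomes are independent draws from $P(Y\mid X)$. Only features and within-list ranks are recorded. Unranked draws of $X$ are free.

In *random lists*, the features are iid from $P$. In *designed lists*, the procedure chooses the features, possibly adaptively and with repeats. A realized outcome is never carried from one list to another. Each list may be distorted by its own unknown increasing transformation. Throughout,

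$$\tau=k/m,\qquad M=m/k,\qquad \Lambda=M/n .$$

**Top-$k$ selection.** Let $\mathcal T$ be the set of the $k$ test items with the largest outcomes. For a selected set $\widehat{\mathcal S}$,

$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal S}\setminus\mathcal T|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{Power}=\frac{\mathbb E|\widehat{\mathcal S}\cap\mathcal T|}{k}.$$

Let $T_C(r)$ be the expected number of members of $\mathcal T$ among the $r$ highest-scoring test items. An oracle that knows $P$ and draws a prefix size from a distribution $\lambda$ on $\{0,\dots,m\}$ attains

$$\mathrm{Power}^\star=\max_\lambda\Big\{\sum_r\lambda_r\frac{T_C(r)}k:\ \sum_{r\ge1}\lambda_r\Big(1-\frac{T_C(r)}r\Big)\le\alpha\Big\}.\tag{1}$$

In the stable regime of Anonymous (2027, Theorem 5), a fixed prefix has the same limiting FDR and power as crBH. The benchmark (1) is therefore asymptotically at least the power of crBH.

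**Definition 1.** A procedure is *valid* if $\mathrm{FDR}\le\alpha$ for every population and score. It is *$\varepsilon$-efficient* if it is valid and always has $\mathrm{Power}\ge\mathrm{Power}^\star-\varepsilon$. Let $L_{\rm des}$ and $L_{\rm rand}$ be the least numbers of designed and random lists that admit an $\varepsilon$-efficient procedure, or $\infty$ if there is none.

Selecting everything with probability $\alpha$ is valid and has power $\alpha$ without any data. We therefore fix $\alpha\in(0,1)$, $0<\varepsilon<1-\alpha$, and an integer

$$q\ge\max\Big\{\frac{110}{\alpha\varepsilon},\ \frac{21}{1-\alpha-\varepsilon}\Big\}.\tag{2}$$

The constants $c,K>0$ and those in $O(\cdot)$ depend only on $q$. We assume $M\ge q^2$.

## 4 METHOD

A top-$k$ item is beaten by a random list-mate with probability $O(n\tau)$. If a small fraction of high-scoring items are mediocre, their defeats swamp this signal. The median of $a$ high-scoring items, however, is mediocre only with probability $e^{-\Omega(a)}$. Taking $a$ of order $\log\Lambda$ pushes the contamination below the signal.

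### 4.1 THE ANCHORED SELECTION PROCEDURE

We first show that only a small corner of the copula matters, for every $k$.

**Lemma 2 (Overlap stability).** *Let $C,C'$ be copulas with $C'\le C+d$ on $[0,\kappa\tau]^2$, where $d\ge0$ and $0<\kappa\le M$. For $1\le r<m$,*

$$T_{C'}(r)\le T_C(r)+2md+4r/\kappa .$$

Appendix A gives the proof. To learn the corner, set

$$\delta=1/q,\qquad h=\tau/q^2,\qquad G=q^4 .$$

Draw a pilot of $N_0=\lceil8G^2/(\delta h)\rceil=O(M)$ unranked scores. For $2\le g\le G$, *stratum $g$* consists of the features scoring at least as high as the $\lceil(g-\tfrac12)hN_0\rceil$-th largest pilot score. It has the form $\{U\le z_g\}$. Write $F_g(w)=C(z_g,w)/z_g$ for the distribution function of $W$ in this stratum.

**Definition 3 (Panels and anchors).** Fix positive integers $a,b$ with $a+b\le n$. A *$g$-panel* is a joint ranking of $a$ items from stratum $g$ and $b$ reference items from $P$, all independent. For $1\le i\le G-2$, its *$i$-th anchor* is the $a_i$-th best stratum item, where $a_i=\lceil a(i+1)/G\rceil$. The anchor is *upset* if some reference outranks it.

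A designed list can be composed as a panel. In a random list, use the first $b$ sampled items as references. If at least $a$ of the others lie in stratum $g$, the first $a$ of them in sampling order complete a $g$-panel.

An anchor at quantile $w$ is upset with probability $\phi(w)=1-(1-w)^b$. For $1\le j\le G$, consider the hypothesis $H_{gij}:F_g(jh)\le i/G$. Under it, the $i$-th anchor is upset with probability at least

$$\pi^0_{ij}=\phi(jh)\,\mathbb P\{\mathrm{Bin}(a,i/G)<a_i\}.\tag{3}$$

**Algorithm 1: Anchored selection**

1. **Test.** Let $N_g$ be the number of $g$-panels, and $V_{gi}$ the number whose $i$-th anchor is upset. Reject $H_{gij}$ if the $\mathrm{Bin}(N_g,\pi^0_{ij})$ distribution function at $V_{gi}$ is at most $\delta/G^3$.
2. **Bound the corner.** For $0\le g,j\le G$, set $\underline C(gh,jh)=(g-1)h\,i/G$, where $i$ is the largest index with $H_{gij}$ rejected. Use zero if there is none.
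3. **Fit.** Choose a copula $\widehat C$ minimizing $d=\max|\widehat C-\underline C|$ over this grid. This is a linear program in the cell masses. Set $\underline T(0)=0$, $\underline T(m)=k$, and otherwise
$$\underline T(r)=T_{\widehat C}(r)-2m(d+2h)-4r/q^2 .$$
4. **Select.** Solve (1) with $\underline T$ in place of $T_C$ and $\alpha-2\delta$ in place of $\alpha$. Draw $r$ from the solution and return the $r$ highest-scoring test items.

### 4.2 FINITE-SAMPLE FDR AND POWER

**Theorem 4 (Guarantees of anchored selection).** *Algorithm 1 is valid for every $a,b$ and $L$, with random lists or with prespecified numbers of designed panels. Suppose further that $n\ge2$, $\Lambda\ge q^2$ and*

$$b=\lfloor n/2\rfloor,\qquad a=\Big\lceil\frac{G^2}2\log\frac8{bh}\Big\rceil\le\frac n2 .\tag{4}$$

*Here $a=O(\log\Lambda)$. Then the algorithm is $\varepsilon$-efficient with $O(\Lambda)$ designed lists, or with $\exp(O(\log^2\Lambda))$ random lists.*

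Appendix B proves the theorem. For large $M$, it also covers the single-list setting: one random list of length $KM$ can be split into enough lists of length $\lfloor M/q^2\rfloor$. This guarantee needs neither growing $k$ nor a stable-boundary condition.

### 4.3 HOW LIST LENGTH LIMITS SELECTION

The next two theorems are our main results. Their lower bounds apply to all procedures.

**Theorem 5 (The logarithmic threshold).** *There are $c,K>0$ such that, for all $k\ge1$ and $M\ge K$:*

*(a) If $n\ge K\log M$, then $L_{\rm des}\le K\lceil M/n\rceil$.*

*(b) For every $n$, $L_{\rm des}\ge c\max\{M/n,\ M^2e^{-Kn}\}$.*

*(c) If $n\le c\log M/(\log\log M)^4$, then $L_{\rm des}=L_{\rm rand}=\infty$.*

At least $cM$ items must therefore be ranked, however long the lists are. The shortest length that attains a budget of this order is $\Theta(\log M)$.

**Theorem 6 (The cost of random lists).** *There are $c,K>0$ such that, for all $k\ge1$, $\Lambda\ge K$ and $n\ge K\log M$,*

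$$\exp\Big(\frac{c\log^2\Lambda}{(\log\log\Lambda)^4}\Big)\le L_{\rm rand}\le\exp(K\log^2\Lambda).$$

Appendices C and D give the proofs. Each lower bound uses two populations in which the model's top-$k$ has expected precision at least $1-8/q$ and at most $12/q$, respectively. With too few lists, every valid procedure has power at most $\alpha+13/q$ on the first. Since $q$ may be any large constant, an almost perfect model then yields almost nothing beyond blind selection.

### 4.4 THE LIMIT OF RANK PROJECTION

The calibration statistics of crBH are sums of terms $f(X_i,R_i)$, each involving one item and its within-list rank. For any choice of weights, their expectations depend only on the law of one pair $(X,R)$ in a random list.

**Proposition 7 (Square-root barrier).** *There are $c,K>0$ such that, if $M\ge K$ and $n\le c\sqrt M$, no procedure whose calibration input is the exact law of $(X,R)$ is $\varepsilon$-efficient.*

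The proof is in Appendix E. Together with Theorem 6, it gives an exponential separation in list length between itemwise ranks and joint ranks.

## 5 LIMITATIONS

Assumption 1 is stronger than exchangeability, and it excludes a different population for each list. Designed panels use many unranked candidates, which we do not charge for. The oracle chooses its prefix size without looking at the test scores, and rules that do look can be more powerful. The constants are large, with $a$ of order $q^8\log\Lambda$, so Algorithm 1 establishes attainability and is not tuned for practice. We report no experiments. The threshold for the optimal budget is sharp up to constants. The threshold for finiteness of $L_{\rm des}$ and the exponent in Theorem 6 are determined only up to fourth powers of iterated logarithms.

## 6 CONCLUSION

Rankings can certify selection from a pool exponentially larger than themselves. Stratified lists of length $\Theta(\log(m/k))$ need the same order of ranked items as one complete ranking. Random lists also suffice, at quasi-polynomial cost. At slightly smaller lengths, the rankings may carry no information about whether the model finds the top $k$.

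## A OVERLAP STABILITY

*Proof of Lemma 2.* Change the laws of the $m$ test points from $C$ to $C'$, one at a time. At the step that changes point $j$, condition on the other $m-1$ points. Among them, let item $s$ have the $r$-th smallest $U$, denoted $u^*$, and let $A$ be the $r-1$ items before it. Let item $t$ have the $k$-th smallest $W$, denoted $w^*$, and let $B$ be the $k-1$ items before it.

Put $\xi=\mathbf 1\{U_j<u^*\}$ and $\zeta=\mathbf 1\{W_j<w^*\}$. The overlap between the score prefix and $\mathcal T$ equals

$$|A\cap B|+(1-\xi)\mathbf 1\{s\in B\}+(1-\zeta)\mathbf 1\{t\in A\}+\xi\zeta+(1-\xi)(1-\zeta)\mathbf 1\{s=t\}.$$

Both copulas have uniform marginals, so only the mean of $\xi\zeta$ changes. The conditional expected overlap changes by $(1+\mathbf 1\{s=t\})(C'-C)(u^*,w^*)$.

Outside $[0,\kappa\tau]^2$ we have $C'(u,w)\le\min(u,w)\le uw/(\kappa\tau)$. Hence $C'-C\le d+uw/(\kappa\tau)$ everywhere. At every step, $u^*\sim\mathrm{Beta}(r,m-r)$ and $w^*\sim\mathrm{Beta}(k,m-k)$. Their second moments are at most $2r^2/m^2$ and $2\tau^2$, so $\mathbb Eu^*w^*\le2r\tau/m$ by Cauchy–Schwarz. Each step therefore adds at most $2d+4r/(\kappa m)$. Summing over the $m$ steps proves the lemma. ∎

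## B FINITE-SAMPLE FDR AND POWER PROOFS

*Proof of Theorem 4.* **Strata.** The event $z_g>gh$ requires a $\mathrm{Bin}(N_0,gh)$ count to deviate from its mean by at least $hN_0/2$. The event $z_g<(g-1)h$ requires the same of a $\mathrm{Bin}(N_0,(g-1)h)$ count. By Chebyshev's inequality, each has probability at most $4G/(hN_0)$. With probability at least $1-\delta$, therefore,

$$(g-1)h\le z_g\le gh\qquad(2\le g\le G).\tag{5}$$

**Validity.** Fix $g$. Condition on the pilot and, for random lists, on which non-reference items lie in stratum $g$. The $g$-panels are then iid with the law in Definition 3. Thus $V_{gi}\sim\mathrm{Bin}(N_g,\pi_{gi})$, where $\pi_{gi}=\mathbb E\phi(W^{\rm anc})$ and the anchor's quantile satisfies

$$\mathbb P(W^{\rm anc}>w)=\mathbb P\{\mathrm{Bin}(a,F_g(w))<a_i\}.\tag{6}$$

Under $H_{gij}$ this gives $\pi_{gi}\ge\pi^0_{ij}$, so each test has level $\delta/G^3$. With probability at least $1-\delta$, no true hypothesis is rejected.

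On this event and (5), $\underline C(gh,jh)\le z_gF_g(jh)\le C(gh,jh)$. Hence $\widehat C\le C+d$ on the grid, and $\widehat C\le C+d+2h$ on $[0,q^2\tau]^2$. Lemma 2 gives $\underline T\le T_C$. Since the test pool is independent of calibration, the conditional FDR is at most $\alpha-2\delta$. The two failure events add at most $2\delta$.

**Power of the tests.** Now assume (4) and $\Lambda\ge q^2$. Then $bGh\le1/2$ and $bh\ge1/(3q^2\Lambda)$, so $a=O(\log\Lambda)$. Call a triple $(g,i,j)$ *separated* if $F_g((j-1)h)\ge(i+2)/G$. By (4), $e^{-2a/G^2}\le bh/8$. For a separated triple, Hoeffding's inequality applied to (3) and (6) gives

$$\pi^0_{ij}\ge\phi(jh)-bh/8,\qquad \pi_{gi}\le\phi((j-1)h)+bh/8 .$$

Moreover, $\phi(jh)-\phi((j-1)h)\ge bh(1-Gh)^{b-1}\ge bh/2$. Thus $\pi^0_{ij}-\pi_{gi}\ge bh/4$, and both probabilities are at most $bGh$.

Suppose that

$$N_g\ge N_*:=\lceil64G^4/(\delta bh)\rceil=O(\Lambda).$$

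Put $t=N_g(\pi^0_{ij}-bh/8)$. Chebyshev's inequality bounds both $\mathbb P(V_{gi}>t)$ and $\mathbb P\{\mathrm{Bin}(N_g,\pi^0_{ij})\le t\}$ by $64G/(N_gbh)\le\delta/G^3$. Outside an event of probability $\delta$, every separated triple with $N_g\ge N_*$ is therefore rejected.

**Number of lists.** For designed lists, use $N_*$ panels per stratum, so $L=O(\Lambda)$.

In a random list, the non-reference items contain $a$ disjoint blocks of size at least $n/(4a)$. On (5), each block meets stratum 2 with probability at least $1-e^{-nh/(4a)}\ge nh/(8a)$. The strata are nested. So the list yields a panel for every stratum with probability at least

$$p=(nh/(8a))^a=(8aq^2\Lambda)^{-a}=\exp(-O(\log^2\Lambda)).$$

Take $L=\lceil2N_*/p\rceil$. By Chebyshev's inequality, all $N_g\ge N_*$ except with probability $2/N_*\le\delta$.

**Accuracy.** Work on the intersection of these four events, which has probability at least $1-4\delta$. Fix $g\ge2$ and $j\ge1$, and put $F=F_g((j-1)h)$. Either $F<3/G$, or $i=\lfloor GF\rfloor-2$ gives a separated triple. In both cases,

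$$\underline C(gh,jh)\ge(g-1)h(F-3/G)\ge z_gF-4h\ge C(gh,jh)-6h .$$

At the remaining grid points $C\le h$, so the same bound holds. The true copula is a candidate in Step 3, so $d\le6h$. It follows that $C\le\widehat C+14h$ on the whole corner. Lemma 2 and $mh=k/q^2$ now give

$$0\le T_C(r)-\underline T(r)\le(44k+8r)/q^2.\tag{7}$$

**Comparison with the oracle.** Take an optimizer of (1). Move its mass on $r<k/q$ to $r=0$, which loses at most $1/q$ in power. Move its mass on $r>qk$ to $r=m$. This loses no power and adds at most $1/q$ to the FDR, because those prefixes already have FDR above $1-1/q$.

For the remaining sizes, (7) shows that replacing $T_C$ by $\underline T$ changes each of $T_C(r)/r$ and $T_C(r)/k$ by at most $52/q$. Evaluated with $\underline T$, the modified distribution thus has constraint value at most $\alpha+52/q$ and objective at least $\mathrm{Power}^\star-52/q$.

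Use this distribution with probability $(\alpha-2/q)/(\alpha+52/q)\ge1-54/(\alpha q)$, and otherwise take $r=0$. The mixture is feasible in Step 4 and has objective at least $\mathrm{Power}^\star-106/(\alpha q)$. Since $\underline T\le T_C$, the algorithm's conditional power is at least this large. Subtracting $4\delta$ for the failure events and applying (2) completes the proof. ∎

## C FROM SELECTION TO TESTING

For the rest of the paper, put

$$x=q\tau\le1/q,\qquad\beta=1/q^2,\qquad D=q^2.$$

All populations have $X=U$, $S(X)=1-U$ and $Y=1-W$. Call $(P,Q)$ a *hard pair* if:

- **(H1)** $C_P(u,w)\ge\min(u,w)-2\beta x$ on $[0,x]^2$.
- **(H2)** For some $z\le2x$, under $Q$ we have $W\ge x$ whenever $U\le z$, and $W$ is independent of $U$ given $U>z$.

**Lemma 8.** *For a hard pair, $T_{C_P}(k)\ge(1-8/q)k$ and $T_{C_Q}(k)\le12k/q$. Let $\Delta$ be the total variation distance between a procedure's calibration records under $P$ and $Q$. If the procedure is valid, its power under $P$ is at most $\alpha+12/q+\Delta$. If it is $\varepsilon$-efficient, then $\Delta\ge1/q$.*

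*Proof.* Apply Lemma 2 with $C'(u,w)=\min(u,w)$, $\kappa=q$ and $d=2\beta x$. Since $T_{C'}(k)=k$, this gives the first bound. As $8/q\le\alpha$, it also gives $\mathrm{Power}^\star\ge1-8/q$ under $P$.

Under $Q$, let $N$ count the test items with $U>z$. Markov's inequality gives $\mathbb P(N<m/2)\le2z\le4/q$. Condition on test features with $N\ge m/2$. By symmetry, an item with $U>z$ lies in $\mathcal T$ with probability at most $k/N\le8/q$.

An item with $U\le z$ can lie in $\mathcal T$ only if fewer than $k$ of those $N$ items have $W<x$. That count is binomial with mean at least $qk/2\ge2k$. Chebyshev's inequality again bounds the probability by $8/q$. Consequently every procedure satisfies

$$\mathrm{FDR}_Q\ge\mathbb P_Q(\widehat{\mathcal S}\ne\varnothing)-12/q .$$

Applied to the prefix of size $k$, this gives the second bound.

Test features have the same law under $P$ and $Q$. For a valid procedure, therefore,

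$$\mathrm{Power}_P\le\mathbb P_P(\widehat{\mathcal S}\ne\varnothing)\le\alpha+12/q+\Delta.$$

Efficiency then forces $\Delta\ge1-\alpha-\varepsilon-20/q\ge1/q$. ∎

**Class models.** Draw $W$ uniformly and assign a class in $\{0,\dots,D\}$ by a possibly random rule depending on $W$. Call classes $1,\dots,D$ *high*, and let $\rho_i$ be the mass of class $i$. Cut the $U$-axis into consecutive intervals of lengths $\rho_1,\dots,\rho_D,\rho_0$. Given the class, draw $U$ uniformly from its interval, independently of $W$.

A *layer* $(i,t)$ is an interval of length $t\ge0$ on the $W$-axis that is assigned to class $i$. A *layout* is a finite sequence of consecutive layers. Put

$$Z=(1,x/D)(2,x/D)\cdots(D,x/D).$$

**Lemma 9.** *Suppose two class models each have total high mass at most $(1+\beta)x$. If $P$ begins with $Z$ and $Q$ begins with $(0,x)$, they form a hard pair.*

*Proof.* Condition (H2) holds with $z$ equal to the high mass of $Q$. For (H1), let $t=\min(u,w)\le x$. We may assume $t\ge\beta x$. Put $i=\lfloor(t-\beta x)D/x\rfloor$. An item with $W<ix/D$ has a class in $\{1,\dots,i\}$, so $U\le ix/D+\beta x\le t$. Hence $C_P(u,w)\ge ix/D\ge t-2\beta x$. ∎

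*Proof of Theorem 5(a).* If $\Lambda\ge q^2$, then (4) holds for large $K$ and Theorem 4 applies. Otherwise use only $\lfloor M/q^2\rfloor$ items per list. Then $a=O(1)$, and $O(1)$ lists suffice. ∎

*Proof of Theorem 5(b).* Let $P$ begin with $Z\,(0,x)$ and let $Q$ begin with $(0,x)\,Z$. On $[2x,1]$, both assign the class independently of $W$, giving mass $\beta x/D$ to each high class. This is a hard pair by Lemma 9, and features determine classes in the same way under both populations.

Fix the features of a list. Couple the two rankings by giving each item the same layer, or the final region, and the same relative position inside it. The rankings differ only if a class-0 item falls in the layer $(0,x)$, which has probability at most $2nx$. Coupling list by list gives $\Delta\le2nLx$ for any adaptive design. Lemma 8 yields $L\ge cM/n$.

For the second bound, every item falls in $[2x,1]$ with probability at least $\beta/2$. If all do, the ranking is uniform. So each ordered class sequence compatible with the features has probability at least

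$$p_{\min}=\big(\beta/(2D+2)\big)^n$$

under both populations. Given this sequence, the order within each class is uniform under both. The two laws of the sequence have $\ell^1$ distance at most $4nx$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $(4nx)^2/p_{\min}$. The chain rule and Pinsker's inequality give

$$\Delta^2\le8Ln^2x^2/p_{\min}$$

for any adaptive design. With $\Delta\ge1/q$ and $x=q/M$, this gives $L\ge cM^2e^{-Kn}$. ∎

## D POPULATIONS WITH IDENTICAL SHORT RANKINGS

### D.1 SIGNATURES AND COMMON MULTIPLES

Fix $\ell\ge3$. We work in the algebra of real polynomials in noncommuting letters $e_0,\dots,e_D$, with words longer than $\ell$ set to zero. Elements with constant term one form a group. The *signature* of a layout $(i_1,t_1)\cdots(i_N,t_N)$ is

$$\exp(t_1e_{i_1})\cdots\exp(t_Ne_{i_N}).$$

Expanding the product shows that, for $j\le\ell$, the coefficient of $e_{v_1}\cdots e_{v_j}$ equals

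$$\mathrm{vol}\{w_1<\dots<w_j:\ w_s\text{ has class }v_s\text{ for every }s\}.\tag{8}$$

In algebraic identities, a layout stands for its signature, so concatenation is multiplication. A layout has *size at most $(s,t)$* if its high layers have total length at most $s$ and its class-0 layers have total length at most $t$.

We use the following published result.

**Theorem (Dudík & Schulman, 2003).** *There is an integer $B_\ell\le\exp(O(\log^2\ell))$ with the following property. There are two distinct binary words of equal length, at most $B_\ell$, in which every word of length at most $\ell$ occurs equally often as a subsequence.*

Inverses of layouts have negative lengths and do not describe populations. The next lemma collects all inverses in one place.

**Lemma 10.** *Consider a product of $2\ell+2$ factors, each a layout of size at most $(s,t)$ or the inverse of one. It equals $R(R')^{-1}$ for layouts $R,R'$ of size at most $(\Phi s,\Phi t)$, where*

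$$\Phi=(B_\ell+1)^{\lceil\log_2(2\ell+2)\rceil}=\exp(O(\log^3\ell)).$$

*Proof.* Substitute two layouts $A_0,A_1$ for the letters of the Dudík–Schulman words, and expand in $A_0-1$ and $A_1-1$. The coefficients are subsequence counts, and products of more than $\ell$ such terms vanish. The two resulting signatures are therefore equal.

Cancel the common prefix of the two words. One remainder begins with $A_0$ and the other with $A_1$. Thus $A_0E=A_1E'$, or $A_0^{-1}A_1=E(E')^{-1}$, where each of $E,E'$ concatenates at most $B_\ell$ copies of $A_0$ and $A_1$.

Given two fractions, apply this identity with $A_0=R_1'$ and $A_1=R_2$:

$$R_1(R_1')^{-1}R_2(R_2')^{-1}=(R_1E)(R_2'E')^{-1}.$$

Merging two fractions multiplies the size bound by at most $B_\ell+1$. Each original factor is a fraction with one empty layout. Merge the factors along a balanced binary tree. ∎

### D.2 EXACT MATCHING

**Theorem 11.** *For every $\ell\ge3$, there are two layouts with equal signatures, one beginning with $Z$ and the other with $(0,x)$. Their high mass is at most $(1+\beta)x$, and their common total length satisfies*

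$$\mu\le\tau\exp(K_1\ell\log^4\ell),$$

*where $K_1$ depends only on $q$.*

*Proof.* Let $J_p$ be the span of the words containing $e_0$ at least $p$ times. These are two-sided ideals, $J_pJ_p\subseteq J_{p+1}$ for $p\ge1$, and $J_{\ell+1}=0$. We build layouts $P_p,Q_p$ of size at most $(x_p,y_p)$ with $P_p\equiv Q_p\pmod{J_p}$, only ever appending layers. Start with

$$P_1=Z,\qquad Q_1=(0,x)\,Z,\qquad x_1=y_1=x.$$

**Interpolation weights.** Put $\sigma=\beta/(2\Phi\ell^2)$ and $s_i=i\sigma$ for $0\le i\le\ell$. The Lagrange weights $c_i=\prod_{j\ne i}(1-s_j)/(s_i-s_j)$ are nonzero and satisfy

$$\sum_ic_is_i^{\,j}=1\quad(0\le j\le\ell),\qquad|c_i|\le\sigma^{-\ell},\tag{9}$$

with $0^0=1$. Let $\mathcal D_{s,t}$ be the algebra homomorphism that multiplies each high letter by $s$ and $e_0$ by $t$. For $s,t\ge0$, it acts on layouts by rescaling the lengths of their layers.

**Cancelling one level.** Given $P_p$ and $Q_p$, write

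$$\gamma=Q_p^{-1}P_p\equiv1+\sum_{j=0}^{\ell}E_j\pmod{J_{p+1}},$$

where $E_j$ is a combination of words with exactly $p$ letters $e_0$ and $j$ high letters. Set $t_i=|c_i|^{1/p}$ and

$$\Pi=\prod_{i=0}^\ell(\mathcal D_{s_i,t_i}\gamma)^{-\operatorname{sign}c_i}.$$

Modulo $J_{p+1}$, multiplication in $1+J_p$ adds the nonconstant parts and inversion negates them. By (9),

$$\gamma\Pi\equiv1+\sum_j\Big(1-\sum_ic_is_i^{\,j}\Big)E_j=1\pmod{J_{p+1}}.$$

**Restoring positivity.** Since $\mathcal D_{s,t}\gamma=(\mathcal D_{s,t}Q_p)^{-1}\mathcal D_{s,t}P_p$, the element $\Pi$ is a product of $2\ell+2$ layouts or inverses. Each has size at most $(\ell\sigma x_p,\ \sigma^{-\ell/p}y_p)$. Lemma 10 writes $\Pi=R(R')^{-1}$, and then $P_pR\equiv Q_pR'\pmod{J_{p+1}}$. We may therefore take

$$P_{p+1}=P_pR,\qquad Q_{p+1}=Q_pR',$$

$$x_{p+1}=\Big(1+\frac\beta{2\ell}\Big)x_p,\qquad y_{p+1}=(1+\Phi\sigma^{-\ell/p})\,y_p .$$

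**Final size.** After $\ell$ steps the signatures agree exactly. Their degree-one coefficients show that every class has the same mass in both layouts. The high mass is at most $e^{\beta/2}x\le(1+\beta)x$. Since $\log(1/\sigma)=O(\log^3\ell)$,

$$y_{\ell+1}\le x(2\Phi)^\ell\sigma^{-\ell(1+\log\ell)}=x\exp(O(\ell\log^4\ell)).$$

Substituting $x=q\tau$ gives the bound on $\mu$. ∎

### D.3 CONSEQUENCES FOR SELECTION

When $\mu\le1$, append $(0,1-\mu)$ to both layouts of Theorem 11. The signatures remain equal. The resulting class models $P,Q$ form a hard pair by Lemma 9, and they share the same map from features to classes.

*Proof of Theorem 5(c).* Take $\ell=\lfloor c\log M/(\log\log M)^4\rfloor\ge n$. For small $c$ and large $M$, we have $\ell\ge3$ and $\mu\le1$.

Fix the features of a list and any ordering of its items, with class sequence $v_1,\dots,v_n$. The probability of this ordering is the volume (8) divided by $\rho_{v_1}\cdots\rho_{v_n}$. It is the same under $P$ and $Q$. By induction over lists, every adaptive design has $\Delta=0$ for every $L$. Lemma 8 rules out efficiency. Random lists are a special case of designed lists. ∎

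*Proof of Theorem 6.* The upper bound follows from Theorem 4. For the lower bound, take $\ell=\lfloor c_1\log\Lambda/(\log\log\Lambda)^4\rfloor$. For small $c_1$ and large $\Lambda$, we have $\ell\ge3$ and $\mu\le\tau\sqrt\Lambda$. Hence $n\mu\le\Lambda^{-1/2}$.

In a random list, the number $N$ of items with $W\le\mu$ is $\mathrm{Bin}(n,\mu)$ under both populations. Given $N=j\le\ell$, the first $j$ classes in outcome order take a given value with probability $j!/\mu^j$ times the volume (8) for the layouts before padding. All later classes are 0. The class sequence thus has the same conditional law under $P$ and $Q$. Given that sequence, so do the features and ranks. It follows that

$$\Delta\le L\,\mathbb P(N>\ell)\le L(n\mu)^{\ell+1}\le L\Lambda^{-(\ell+1)/2}.$$

Lemma 8 gives $L\ge\Lambda^{(\ell+1)/2}/q$, which is the claimed bound for large $\Lambda$. ∎

## E THE SQUARE-ROOT BARRIER

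*Proof of Proposition 7.* **Matching moments.** Let $\Psi$ be the degree-$n$ Chebyshev polynomial rescaled to $[3x,1/2]$. Let $w_0,\dots,w_n$ be its extreme points, with Lagrange basis $l_0,\dots,l_n$. To the left of $3x$, the $l_i$ have constant, alternating signs and each $|l_i|$ is decreasing. In particular, $\sum_i|l_i|=|\Psi|$ there.

For $u\in[0,x]$, let $\nu_u$ be the signed measure with mass $l_i(u+x)-l_i(u)$ at $w_i$. Then $\int f\,d\nu_u=f(u+x)-f(u)$ for every polynomial $f$ of degree at most $n$. Its total mass is zero. For $n\le c\sqrt M$ with $c$ small, its total variation is

$$|\Psi(u)|-|\Psi(u+x)|\le|\Psi(0)|-1\le\cosh(7n\sqrt x)-1\le\beta .$$

Here we used that the rescaling sends 0 to within $24x$ of $-1$, and that $\operatorname{arccosh}(1+y)\le\sqrt{2y}$.

Given $U=u\le x$, draw $V$ as follows. Under $P$, put mass $1-\beta$ at $u$ and add the measure $(1-\beta)\nu_u^+$. Under $Q$, put mass $1-\beta$ at $u+x$ and add $(1-\beta)\nu_u^-$. The remaining mass is nonnegative and equal in the two cases; put it at $1/2$. The two laws of $V$ have equal moments up to degree $n$. Let $W$ be $V$ plus an independent uniform variable on $[0,\beta x]$, which preserves this equality.

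**Completing the populations.** The sub-density of $W$ on $\{U\le x\}$ is at most one. Indeed, the main component is supported in $[0,3x]$ and has density at most $1-\beta$. The rest is supported in $[3x,1]$, has mass $\beta x$, and is smoothed over width $\beta x$.

Give the items with $U>x$ the complementary sub-density, independently of $U$. Then $W$ is uniform, and its moments up to degree $n$ also agree given $U>x$. Condition (H2) holds with $z=x$. Condition (H1) holds because $C_P(u,w)\ge(1-\beta)(\min(u,w)-\beta x)$ on $[0,x]^2$.

**Equal rank laws.** Given an item's $(U,W)$, its rank in a random list is $1+\mathrm{Bin}(n-1,W)$. Each rank probability is a polynomial in $W$ of degree less than $n$. Hence $(X,R)$ has the same law under $P$ and $Q$, and Lemma 8 applies with $\Delta=0$. ∎
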